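\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\VaR}{\mathsf{VaR}}
\newcommand{\CVaR}{\mathsf{CVaR}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\Hm}{\mathsf{H}}
\newcommand{\NP}{\mathcal{NP}}
\newcommand{\PPAD}{\mathcal{PPAD}}

\title{Every Bimatrix Game Has a Value-at-Risk Equilibrium\\ at Irrational Confidence Levels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study finite games in which each player chooses a mixed strategy so as to minimize the \emph{Value-at-Risk} of her cost, that is, its $\alpha$-quantile for a \emph{confidence level} $\alpha\in(0,1)$. This valuation is discontinuous, and Nash's argument does not apply to it. Our main result is an existence theorem:
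\begin{itemize}
\item Every bimatrix game has an equilibrium when both confidence levels are irrational. The same holds for 2-player games with random costs whose probabilities are rational.
\end{itemize}
The arithmetic condition cannot be dropped:
\begin{itemize}
\item For each $\alpha=1-\frac1m$ with integer $m\ge3$, which includes $0.9$, $0.95$ and $0.99$, there is an $m\times m$ bimatrix game without equilibrium. At each of these levels, deciding whether a bimatrix game has an equilibrium is $\NP$-complete.
\item For random costs with rational probabilities the classification is complete. Given $\nu\ge2$ and a common level $\alpha$, all $\nu$-player games have an equilibrium \emph{if and only if $\nu=2$ and $\alpha$ is irrational}. For $\nu=2$ and each rational $\alpha$, deciding existence is $\NP$-complete.
\end{itemize}
\end{abstract}

\section{Introduction}

\subsection{Motivation and Framework}

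Which attitudes to risk preserve Nash's theorem? Crawford~\cite{C90} showed that players who dislike randomization may have no equilibrium. For concave valuations such as expectation plus variance, or Conditional Value-at-Risk ($\CVaR_\alpha$), there are counterexample games, and deciding existence is $\NP$-hard~\cite{MM16,MM17}. Georgiou, Mavronicolas and Monien~\cite{GMM20} found counterexamples with only two cost values for almost all non-monotone unimodal valuations. They also observed that $\CVaR_\alpha$ is safe on two values, because it is then monotone in the probability of the low cost.

We take up the valuation that appears in~\cite{GMM20} only as an ingredient of $\CVaR_\alpha$, namely \emph{Value-at-Risk}. The value $\VaR_\alpha$ is the least cost that is not exceeded with probability at least $\alpha$. It is a standard risk measure in finance. In decision theory it corresponds to \emph{quantile maximization}~\cite{M88,R10}, a criterion that uses only the order of the outcomes.

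Value-at-Risk escapes the usual arguments in both directions. It is not concave, and its best-response sets are convex, so Crawford's obstruction is absent. It is also discontinuous, so the best-response correspondence need not have a closed graph. On two values it is monotone, and every Nash equilibrium is a $\VaR_\alpha$-equilibrium. We ask what happens with more values, and find that the answer depends on whether $\alpha$ is rational.

\subsection{Contribution in More Detail}

We allow each cost to be a finite lottery. A game is \emph{rational} if all these lotteries have rational probabilities. In particular, every \emph{bimatrix} game, with two players and deterministic real costs, is rational. Our main result is the following.
\begin{itemize}
\item Every rational 2-player game has a $\VaR$-equilibrium when both confidence levels are irrational. For an arbitrary 2-player game, it suffices that each level avoids a finite set depending on the game (Theorem~\ref{thm:exist}). The equilibrium is \emph{robust}: it survives small changes of the strategies and of the levels.
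\end{itemize}
Smoothing the valuation and passing to a limit does not prove this, since the limit need not be an equilibrium. We use a particular smoothing and then pair the \emph{limit} strategy of one player with an \emph{approximating} strategy of the other. Irrationality provides directions along which the remaining ties can be broken simultaneously.

Both hypotheses, two players and irrational levels, are needed.
\begin{itemize}
\item For every $m\ge3$, an explicit $m\times m$ bimatrix game $\Hm_m$ has no $\VaR_{1-1/m}$-equilibrium (Theorem~\ref{thm:H}). With random costs there is a rational $3\times3$ counterexample for every rational $\alpha$ (Corollary~\ref{cor:rat}).
\item For every $\alpha$, there is a rational 3-player game with random costs that has no equilibrium at any levels near $\alpha$ (Theorem~\ref{thm:three}).
\end{itemize}
Together these results determine exactly when all rational games have an equilibrium at a common level (Theorem~\ref{thm:panorama}). We then turn to complexity.
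\begin{itemize}
\item Deciding existence is $\NP$-complete for bimatrix games at each level $1-\frac1m$, $m\ge3$, and for rational 2-player games at each rational level (Theorem~\ref{thm:np}). At an irrational level, finding an equilibrium of a rational 2-player game is $\PPAD$-hard (Proposition~\ref{prop:ppad}).
\end{itemize}
For \emph{deterministic} costs our classification is not complete. Bimatrix games always have an equilibrium when $\alpha\le\frac12$ (Proposition~\ref{prop:half}) or $\alpha$ is irrational. We leave open the rational $\alpha>\frac12$ not of the form $1-\frac1m$.

\subsection{Other Related Work}

The closest work is by Ivanov and Merzlikina~\cite{IM21}. They study 2-player games with random payoffs, mixed strategies and quantile losses. They give necessary and sufficient conditions for a given game to have an equilibrium, and a search algorithm based on nonconvex quadratic constraints. Our Lemma~\ref{lem:br} is an elementary condition of this kind, and we do not claim it as new.

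Fiat and Papadimitriou~\cite{FP10} introduced the computational study of equilibria for general valuations and announced $\NP$-completeness for several of them; see~\cite[Section 1.5]{MM16} on gaps in their reduction for expectation plus variance. As we recall, a quantile is among their sample valuations. We therefore claim no priority for the bare possibility of inexistence or hardness under a quantile. We know of no earlier general existence theorem for mixed $\VaR$-equilibria, and of no earlier result separating rational from irrational levels.

Our existence theorem contrasts with the situation for mean-variance players, for whom non-pure equilibria exist only in degenerate 2-player games~\cite{BKS10}. Another line of work applies the risk measure to each pure strategy separately, so that a player's own randomization carries no risk; see, e.g.,~\cite{LMZ26}. That is a different equilibrium notion.

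We borrow three ideas. The game $\Hm_m$ uses the cyclic pattern of the game $\mathsf{D}_m$ in~\cite{GMM20}. Encoding a formula by literal strategies and clause deviations goes back to Conitzer and Sandholm~\cite{CS08}. Embedding a counterexample game in such a reduction follows~\cite{MM16,MM17}.

\subsection{Paper Organization}

Section~\ref{sec:frame} sets up the model. Section~\ref{sec:inex} gives the counterexample games. Section~\ref{sec:ex} proves the existence theorem and the classification. Section~\ref{sec:cx} treats complexity, and Section~\ref{sec:concl} lists open problems.

\section{Framework}\label{sec:frame}

\subsection{Definitions and Preliminaries}

A \emph{$\nu$-player game} $\G$ has a finite strategy set for each player $k\in[\nu]=\{1,\dots,\nu\}$. It assigns to each player and each pure profile a finitely supported lottery over real \emph{costs}. The game is \emph{deterministic} if every lottery is a point mass, and \emph{rational} if all probabilities in the lotteries are rational. Only the order of the costs will matter, so we take them to lie in $[L]$ for some integer $L$.

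Players randomize independently, and $\sigma(p)$ denotes the support of a vector $p$. We identify a pure strategy with the corresponding point mass. For a mixed profile $\mathbf p$ and $0\le t\le L$, put
\[
X_k^t(\mathbf p)=\Pr[\text{player $k$ has cost at most }t],\qquad
M_k^t(\mathbf p_{-k})=\max_{i}X_k^t(i,\mathbf p_{-k}),
\]
where $i$ ranges over the pure strategies of player $k$. Both quantities are non-decreasing in $t$, equal $0$ for $t=0$, and equal $1$ for $t=L$. The function $X_k^t$ is linear in each player's strategy, and we extend it linearly to arbitrary real vectors.

Player $k$ has a confidence level $\alpha_k\in(0,1)$ and minimizes
\[
\VaR_{\alpha_k}(\mathbf p)=\min\{t: X_k^t(\mathbf p)\ge\alpha_k\}.
\]
She is \emph{happy} with $\mathbf p$ if no change of her own mixed strategy lowers this value. A \emph{$\VaR$-equilibrium} is a profile with which all players are happy. We write \emph{$\VaR_\alpha$-equilibrium} when all levels equal $\alpha$. With two players, mixed profiles are written $(p,q)$.

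\subsection{Simple Properties}

The \emph{target} of player $k$ at $\mathbf p$ is the least $t$ with $M_k^t(\mathbf p_{-k})\ge\alpha_k$. She \emph{fails} when her realized cost exceeds her target.

\begin{lemma}\label{lem:br}
Player $k$ is happy if and only if she fails with probability at most $1-\alpha_k$. Equivalently, there is $t\in[L]$ with
$M_k^{t-1}(\mathbf p_{-k})<\alpha_k\le X_k^t(\mathbf p)$.
\end{lemma}

\begin{proof}
By linearity, $M_k^t$ is also the maximum of $X_k^t$ over her mixed strategies. So the target is the least Value-at-Risk she can obtain. A number $t$ satisfying the displayed inequalities is necessarily the target.
\end{proof}

\begin{definition}[Weak and Strict Happiness]
Player $k$ is \emph{weakly happy} if $M_k^{t-1}\le\alpha_k\le X_k^t$ for some $t\in[L]$. She is \emph{strictly happy} if $M_k^{t-1}<\alpha_k<X_k^t$ for some $t\in[L]$. A \emph{robust equilibrium} is a profile with which all players are strictly happy.
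\end{definition}

Strict happiness is an open condition on the profile and the levels. So a game with a robust equilibrium has one that is fully mixed and has rational probabilities. A robust equilibrium is also an equilibrium for the other common convention for quantiles, $\min\{t:X_k^t>\alpha_k\}$.

Random costs allow us to move between confidence levels.

\begin{lemma}[Rescaling]\label{lem:scale}
Let $\lambda>0$ and $\rho\ge0$ with $\lambda+\rho\le1$. Obtain $\G'$ from $\G$ as follows: each cost is drawn from its old lottery with probability $\lambda$, equals a new lowest value with probability $\rho$, and equals a new highest value otherwise. Then the equilibria of $\G$ at levels $\alpha_k$ are exactly the equilibria of $\G'$ at levels $\rho+\lambda\alpha_k$.
\end{lemma}

\begin{proof}
Since $\rho<\rho+\lambda\alpha_k<\rho+\lambda$, neither new value is ever a target. For the old values, the map $x\mapsto\rho+\lambda x$ transforms the inequalities of Lemma~\ref{lem:br} for $\G$ into those for $\G'$.
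\end{proof}

To move a common level $\alpha$ to $\alpha'$, take $\lambda=\min\{\alpha',1-\alpha'\}$ and $\rho=\alpha'-\lambda\alpha$. If $\G$, $\alpha$ and $\alpha'$ are rational, then so is $\G'$.

For deterministic costs, low confidence levels are easy.

\begin{proposition}\label{prop:half}
If $\alpha_1+\alpha_2\le1$, then every bimatrix game has a $\VaR$-equilibrium.
\end{proposition}

\begin{proof}
Let the entry $(i,j)$ minimize the cost of player 1 over the whole bimatrix. Let $j'$ minimize the cost of player 2 in row $i$. Player 1 plays $i$. Player 2 plays $j$ with probability $\alpha_1$ and $j'$ with probability $1-\alpha_1\ge\alpha_2$. Each player obtains the least cost available to her as her Value-at-Risk.
\end{proof}

\section{Inexistence of Equilibria}\label{sec:inex}

\subsection{Two Players}

Fix $m\ge3$, and put $\delta=\frac1m$ and $\alpha=1-\delta$. Indices lie in $[m]$, and the index $m+1$ means $1$. In the bimatrix game $\Hm_m$, the costs at the entry $(i,j)$ are
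\[
\mu_1(i,j)=\begin{cases}m+1&\text{if }j=i,\\ i&\text{otherwise,}\end{cases}
\qquad
\mu_2(i,j)=\begin{cases}m+1&\text{if }i=j+1,\\ j&\text{otherwise.}\end{cases}
\]
Thus a player pays the index of her strategy unless she is \emph{caught}, and each strategy is caught by exactly one strategy of the opponent. For example,
\[
\Hm_3=\begin{pmatrix}(4,1)&(1,2)&(1,4)\\ (2,4)&(4,2)&(2,3)\\ (3,1)&(3,4)&(4,3)\end{pmatrix}.
\]
We first exclude small targets. The lemma is stated with weak inequalities so that it can be reused in Section~\ref{sec:cx}.

\begin{lemma}\label{lem:chain}
Let $1\le s<m$ and $t\in\{s-1,s\}$ with $t\ge1$. No probability vectors $p,q$ on $[m]$ satisfy all of the following, where $P=\sum_{i>s}p_i$ and $Q=\sum_{j>t}q_j$:
\begin{itemize}
\item[{\sf(a)}] $q_i\ge\delta$ for $i<s$, and $q_s\le\delta$;
\item[{\sf(b)}] $p_{j+1}\ge\delta$ for $j<t$, and $p_{t+1}\le\delta$;
\item[{\sf(c)}] $P+\sum_{i\le s}p_iq_i\le\delta$;
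\item[{\sf(d)}] $Q+\sum_{j\le t}q_jp_{j+1}\le\delta$.
\end{itemize}
\end{lemma}

\begin{proof}
Suppose that they do. If $t=1$, then {\sf(d)} gives $q_1\ge1-\delta>\delta$, so $s=2$. The left side of {\sf(c)} is then at least $(1-p_2)(1-\delta)\ge(1-\delta)^2>\delta$, a contradiction. So $t\ge2$, and in particular $p_2\ge\delta$.

Put $y_i=q_i-\delta$, $Y=\sum_{i<s}y_i$ and $\pi=p_1+P$. The terms of $Y$ are non-negative. Since $s<m$,
\begin{equation}\label{eq:mass}
Y+\sum_{j\ge s}q_j=(m-s+1)\delta\ge2\delta .
\end{equation}
Condition {\sf(c)} says that $\sum_{i<s}p_iy_i+(1-\delta)P\le p_s(\delta-q_s)$. We have $y_1\le1-\delta$, and $p_i\ge\delta$ for $2\le i<s$. Hence
\begin{equation}\label{eq:one}
\min\{\pi,\delta\}\,Y\ \le\ \pi y_1+\delta(Y-y_1)\ \le\ p_s(\delta-q_s).
\end{equation}
In {\sf(d)}, keep only $Q$ and the terms with $j<s$. Since $p_2+\dots+p_s=1-\pi$, this gives
\begin{equation}\label{eq:two}
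Q+\sum_{j<s}p_{j+1}y_j\le\delta\pi .
\end{equation}
We distinguish two cases.

\medskip\noindent{\sf(1)} \underline{$t=s-1$:}
Here $p_s\le\delta$, so \eqref{eq:two} yields $Q+p_sY\le\delta\pi$. By \eqref{eq:mass}, $Y\ge2\delta-Q$, and by {\sf(d)}, $Q\le\delta$.

If $\pi\ge\delta$, then \eqref{eq:one} gives $Y\le p_s\le\delta$. This forces $Y=p_s=Q=\delta$, and then $\delta+\delta^2\le\delta\pi$, which is impossible.

If $\pi<\delta$, then $Q<\delta^2$, so $Y>\delta$. Adding $\pi Y\le\delta p_s$ and $p_sY\le\delta\pi$ shows that $\pi=p_s=0$. Now \eqref{eq:two} gives $y_1=0$, and \eqref{eq:one} gives $Y=y_1$. This contradicts $Y>\delta$.

\medskip\noindent{\sf(2)} \underline{$t=s$:}
Here \eqref{eq:two} yields $Q+\delta Y\le\delta\pi$. With \eqref{eq:mass} we get $\pi\ge Y+Q\ge2\delta-q_s\ge\delta$. So \eqref{eq:one} gives $\delta Y\le p_s(\delta-q_s)$.

Rewrite {\sf(d)} as $(1-\delta)Q+\sum_{j\le s}q_j(p_{j+1}-\delta)\le0$. The terms with $j<s$ are non-negative. The term $j=s-1$ is at least $\delta(p_s-\delta)$, and the term $j=s$ is at least $-\delta q_s$. Hence $p_s\le\delta+q_s$ and $Q\le\frac{\delta}{1-\delta}q_s\le\frac12q_s$. Using \eqref{eq:mass} again,
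\[
\delta\left(2\delta-\tfrac32q_s\right)\le\delta Y\le\delta^2-q_s^2 .
\]
So $\delta^2-\frac32\delta q_s+q_s^2\le0$, which no real $q_s$ satisfies.
\end{proof}

\begin{theorem}\label{thm:H}
For every $m\ge3$, the game $\Hm_m$ has no $\VaR_{1-1/m}$-equilibrium.
\end{theorem}

\begin{proof}
Suppose that $(p,q)$ is an equilibrium. The target of player 1 is the least $s$ with $q_s\le\delta$. The target of player 2 is the least $t$ with $p_{t+1}\le\delta$. So {\sf(a)} and {\sf(b)} hold, with strict lower bounds. By Lemma~\ref{lem:br}, {\sf(c)} and {\sf(d)} hold too.

If $t\le s-2$, then $Q\ge q_{s-1}>\delta$. If $t\ge s+1$, then $P\ge p_t>\delta$. Hence $t\in\{s-1,s\}$, and Lemma~\ref{lem:chain} forces $s=m$.

Thus $y_j=q_j-\delta>0$ for $j<m$, and $p_2,\dots,p_{m-1}>\delta$. Conditions {\sf(c)} and {\sf(d)} imply $\sum_jq_jp_j\le\delta$ and $\sum_jq_jp_{j+1}\le\delta$. Since $\sum_jy_j=0$, these inequalities read
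\[
\sum_{j<m}y_j(p_j-p_m)\le0\qquad\text{and}\qquad\sum_{j<m}y_j(p_{j+1}-p_1)\le0 .
\]
The least entry of $p$ is at most $\delta$. So it is $p_m$ or $p_1$, and it is smaller than $p_2$. In the first case the left sum is positive, and in the second case the right sum is positive. This is a contradiction.
\end{proof}

\noindent{\bf Remark.} Perturbing the costs does not help. Change each cost of $\Hm_m$ by less than $\frac12$. Rounding is non-decreasing and hence commutes with $\VaR_\alpha$. So an equilibrium of the perturbed game would be an equilibrium of $\Hm_m$.

\medskip
Applying Lemma~\ref{lem:scale} to $\Hm_3$ gives:

\begin{corollary}\label{cor:rat}
For every rational $\alpha\in(0,1)$, there is a rational $3\times3$ game with random costs that has no $\VaR_\alpha$-equilibrium.
\end{corollary}

\subsection{Three Players}

With three players, inexistence can persist on an open set of levels.

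\begin{theorem}\label{thm:three}
For every $\alpha\in(0,1)$, there are a rational 3-player game with random costs and three strategies per player, and an open interval $I\ni\alpha$, such that the game has no $\VaR$-equilibrium whenever $\alpha_1,\alpha_2,\alpha_3\in I$.
\end{theorem}

\begin{proof}
Put $\varepsilon=10^{-3}$. It suffices to give a rational game without equilibrium whenever all $|\alpha_k-\frac12|\le\varepsilon^2/2$. Indeed, Lemma~\ref{lem:scale} then moves the center $\frac12$ to any rational $\alpha'$ and multiplies the width by $\min\{\alpha',1-\alpha'\}$. For $\alpha'$ close enough to $\alpha$, the new interval contains $\alpha$ in its interior.

Players are indexed modulo $3$. Strategy $r\in\{1,2,3\}$ yields cost $r$ if it succeeds and cost $4$ otherwise. Write $(x_k,y_k,z_k)$ for the mixed strategy of player $k$. The success probabilities of her three strategies are
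\[
a_k=\tfrac12+\varepsilon\left(\tfrac12-x_{k+1}\right),\qquad
b_k=a_k+\varepsilon G_k,\qquad
c=\tfrac12+\varepsilon^2,
\]
where $G_k=\frac1{10}(2z_{k+1}-z_{k+2})$. These are affine in the opponents' strategies, so they define a rational game.

Put $A_k=(a_k-\alpha_k)/\varepsilon$, which is within $\varepsilon/2$ of $\frac12-x_{k+1}$. Note that $0<(c-\alpha_k)/\varepsilon\le2\varepsilon$. Consider an equilibrium. By Lemma~\ref{lem:br}, each player $k$ is in one of three situations.
\begin{itemize}
\item \underline{Target 1:} $A_k\ge0$ and $x_ka_k\ge\alpha_k$. Hence $x_k>\frac34$.
\item \underline{Target 2:} $A_k<0\le A_k+G_k$ and $\varepsilon\big(x_kA_k+y_k(A_k+G_k)\big)\ge\alpha_kz_k$. Hence $G_k>0$ and $z_k\le3\varepsilon G_k$.
\item \underline{Target 3:} $A_k<0$, $A_k+G_k<0$, and $x_k|A_k|+y_k|A_k+G_k|\le2\varepsilon z_k$. Hence $z_k>0$, $x_kG_k\le2\varepsilon z_k$ and $-y_kG_k\le2\varepsilon z_k$.
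\end{itemize}

If $x_{k+1}\ge\frac34$, then $A_k<-0.24$ and $G_k\le0.2$. So player $k$ has target 3, and $x_k<\frac14$. If $x_{k+1}\le\frac14$, then she has target 1, and $x_k>\frac34$. Going around the cycle of three players shows that $\frac14<x_k<\frac34$ for all $k$. In particular, nobody has target 1.

Let $e=\max_kz_k$; by cyclic symmetry, assume $e=z_1$. If $e=0$, then all $G_k=0$, and neither target 2 nor target 3 is possible. So $e>0$. All $G_k$ are at most $e/5$, so a player with target 2 has $z_k\le\varepsilon e$. A player with target 3 has $G_k\le8\varepsilon e$, because $x_k>\frac14$.

It follows that player 1 has target 3, so $2z_2-z_3\le80\varepsilon e$. Next, $G_3\ge e/10>8\varepsilon e$, so player 3 has target 2, and $z_3\le\varepsilon e$. Therefore $z_2\le e/20$ and $G_2\le-e/20$. Thus player 2 has target 3, and $y_2e/20\le2\varepsilon z_2\le2\varepsilon e/20$. Now $x_2=1-y_2-z_2\ge1-2\varepsilon-\frac1{20}>\frac34$, a contradiction.
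\end{proof}

\section{Existence of Equilibria}\label{sec:ex}

Throughout this section $\G$ is a 2-player game.

\subsection{Regular Confidence Levels}

A player's target jumps when some $X_k^t$ of a pure strategy crosses her confidence level. We isolate the levels at which all such ties can be broken in the same direction.

\begin{definition}[Regular Level]
The level $\alpha$ is \emph{regular for player 1} if, for every mixed strategy $q$ of player 2, there is a vector $y$ with $\sigma(y)\subseteq\sigma(q)$ and $\sum_jy_j=0$ such that, for all rows $i$ and all $t$,
\[
X_1^t(i,q)=\alpha\quad\Longrightarrow\quad X_1^t(i,y)=1 .
\]
We call $y$ a \emph{tie-breaking direction} at $q$. Regularity for player 2 is defined symmetrically.
\end{definition}

\begin{lemma}\label{lem:reg}
For each player, all but finitely many levels are regular. If $\G$ is rational, then every irrational level is regular.
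\end{lemma}

\begin{proof}
Consider player 1. For a set $J$ of columns and a set $T$ of pairs $(i,t)$, consider the linear system
\[
\sum_{j\in J}y_j=0,\qquad \sum_{j\in J}X_1^t(i,j)\,y_j=1\quad\text{for }(i,t)\in T.
\]
If it has no solution, then by linear algebra there are numbers $w_{it}$ and $\beta_{J,T}$ with
\[
\sum_{(i,t)\in T}w_{it}=1\qquad\text{and}\qquad\sum_{(i,t)\in T}w_{it}X_1^t(i,j)=\beta_{J,T}\quad\text{for all }j\in J .
\]
Fix one such choice for each unsolvable system, with rational numbers if $\G$ is rational.

Suppose that regularity of $\alpha$ fails at $q$. Then the system for $J=\sigma(q)$ and $T=\{(i,t):X_1^t(i,q)=\alpha\}$ is unsolvable. Averaging the last identity over $j$ with weights $q_j$ gives $\alpha=\beta_{J,T}$. There are finitely many such numbers.
\end{proof}

The next lemma shows that strictness is needed for only one of the two players.

\begin{lemma}\label{lem:finish}
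Let $\alpha_1$ be regular for player 1. If player 1 is weakly happy and player 2 is strictly happy with some profile $(p,q)$, then $\G$ has a robust equilibrium.
\end{lemma}

\begin{proof}
Let $s$ be least with $M_1^s(q)>\alpha_1$. Weak happiness holds with some $t\le s$, so $X_1^s(p,q)\ge\alpha_1$. Obtain $p'$ from $p$ by mixing in a small weight of a row that attains $M_1^s(q)$. Then $X_1^s(p',q)>\alpha_1$, and player 2 is still strictly happy if the weight is small enough.

Let $y$ be a tie-breaking direction at $q$, and put $q'=q-\tau y$. For small $\tau>0$, this is a mixed strategy and all strict inequalities persist. Every row $i$ has $X_1^{s-1}(i,q)\le\alpha_1$. The rows with equality have $X_1^{s-1}(i,q')=\alpha_1-\tau$. Hence $M_1^{s-1}(q')<\alpha_1<X_1^s(p',q')$, and $(p',q')$ is a robust equilibrium.
\end{proof}

\subsection{The Existence Theorem}

\begin{theorem}\label{thm:exist}
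If $\alpha_1$ is regular for player 1 and $\alpha_2$ is regular for player 2, then the 2-player game $\G$ has a robust $\VaR$-equilibrium. In particular:
\begin{itemize}
\item[$(i)$] For every 2-player game there is a finite set $Z$ such that an equilibrium exists whenever $\alpha_1,\alpha_2\notin Z$.
\item[$(ii)$] Every rational 2-player game, and hence every bimatrix game, has an equilibrium whenever $\alpha_1$ and $\alpha_2$ are irrational.
\end{itemize}
\end{theorem}

\begin{proof}
Parts $(i)$ and $(ii)$ follow from the first statement and Lemma~\ref{lem:reg}. We prove the first statement in three steps.

\medskip\noindent{\sf Step 1.} \underline{Approximating profiles.}
Write $x_+=\max\{x,0\}$. For integers $n$ with $\alpha_k+\frac1n\le1$ for both players, define
\[
\varphi_{k,n}(x)=\min\left\{1,\ \big(n\,(x-\alpha_k)_+\big)^{1/n}\right\},\qquad x\in[0,1].
\]
This function is continuous and non-decreasing. It vanishes exactly on $[0,\alpha_k]$ and equals $1$ exactly on $[\alpha_k+\frac1n,1]$. For a mixed strategy $r$ of the opponent of player $k$, put
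\[
\theta_{k,n}^t(r)=\varphi_{k,n}\big(M_k^t(r)\big)-\varphi_{k,n}\big(M_k^{t-1}(r)\big),\qquad t\in[L].
\]
These numbers form a probability vector that depends continuously on $r$. Moreover,
\begin{equation}\label{eq:pos}
\theta_{k,n}^t(r)>0\quad\Longrightarrow\quad M_k^t(r)>\alpha_k\ \text{ and }\ M_k^{t-1}(r)<\alpha_k+\tfrac1n .
\end{equation}

Let $B_k^t(r)$ be the set of mixed strategies of player $k$ that maximize $X_k^t$ against $r$. Membership in this set depends only on the support of a strategy. The correspondence $r\mapsto\sum_t\theta_{k,n}^t(r)B_k^t(r)$ has non-empty convex values and a closed graph. By Kakutani's fixed point theorem~\cite{K41}, there are profiles $(p_n,q_n)$ with
\begin{align*}
p_n&=\sum_t\theta_{1,n}^t(q_n)\,p_n^t, & p_n^t&\in B_1^t(q_n),\\
q_n&=\sum_t\theta_{2,n}^t(p_n)\,q_n^t, & q_n^t&\in B_2^t(p_n).
\end{align*}
Pass to a subsequence along which all these weights and strategies converge, all supports are constant, and each weight is either always positive or always zero. Let $(p_*,q_*)$ be the limit of $(p_n,q_n)$, and let $S$ be the common support of the $p_n$. Then $\sigma(p_*)\subseteq S$.

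\medskip\noindent{\sf Step 2.} \underline{Player 1 is weakly happy with $(p,q_*)$ whenever $\sigma(p)\subseteq S$.}
Let $s$ be least with $M_1^s(q_*)>\alpha_1$, and take $i\in S$. There is $t$ such that $\theta_{1,n}^t(q_n)>0$ and $i\in\sigma(p_n^t)$ for all $n$. So $X_1^t(i,q_n)=M_1^t(q_n)$. Passing to the limit in \eqref{eq:pos} gives
\[
M_1^{t-1}(q_*)\le\alpha_1\le X_1^t(i,q_*).
\]
Hence $t\le s$ and $X_1^s(i,q_*)\ge\alpha_1$. Averaging over $i$ with weights $p_i$ gives $M_1^{s-1}(q_*)\le\alpha_1\le X_1^s(p,q_*)$.

\medskip\noindent{\sf Step 3.} \underline{Player 2 is strictly happy with $(p,q_*)$ for some $p$ with $\sigma(p)\subseteq S$.}
In this step we drop the subscript $2$ from $\alpha$, $X$, $M$, $B$, $\varphi$ and $\theta$, and $n$ is sufficiently large.

Let $\theta_*^t$ and $q_*^t$ be the limits of $\theta_n^t(p_n)$ and $q_n^t$. Let $u$ be the largest index with $\theta_*^u>0$, and put $\theta=\theta_*^u$. Then $q_*=\sum_{t\le u}\theta_*^tq_*^t$. Since $\sigma(q_*^t)\subseteq\sigma(q_n^t)$, the limit strategy $q_*^t$ belongs to $B^t(p_n)$ for every $n$. By \eqref{eq:pos}, $M^t(p_n)>\alpha$ whenever $\theta_*^t>0$. Therefore
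\begin{equation}\label{eq:gain}
X^u(p_n,q_*)-\alpha\ \ge\ \sum_{t\le u}\theta_*^t\big(M^t(p_n)-\alpha\big)\ \ge\ e_n,
\qquad\text{where } e_n=\theta\big(M^u(p_n)-\alpha\big)>0 .
\end{equation}

We compare $e_n$ with $d_n=(M^{u-1}(p_n)-\alpha)_+$. Since $\theta_n^u(p_n)\ge\theta/2$ and $\varphi_n\le1$,
\[
\varphi_n\big(M^{u-1}(p_n)\big)\le\left(1-\tfrac\theta2\right)\varphi_n\big(M^u(p_n)\big).
\]
The left side is below $1$, so it equals $(nd_n)^{1/n}$. Taking $n$-th powers gives
\[
d_n\le\left(1-\tfrac\theta2\right)^n\big(M^u(p_n)-\alpha\big).
\]
Thus $d_n/e_n\to0$. As $e_n\le1$, also $d_n\to0$, and so $M^{u-1}(p_*)\le\alpha$.

Put $\tau_n=d_n+e_n/n$. Then $\tau_n>d_n$, $\tau_n\to0$ and $\tau_n/e_n\to0$. Let $z$ be a tie-breaking direction for player 2 at $p_*$, and put
\[
p=p_n-\tau_nz .
\]
Since $\sigma(z)\subseteq\sigma(p_*)$ and $p_n\to p_*$, this is a mixed strategy with support in $S$. By \eqref{eq:gain},
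\[
X^u(p,q_*)\ge\alpha+e_n-\tau_n\|z\|_1>\alpha .
\]
Now take any column $j$. If $X^{u-1}(p_*,j)<\alpha$, then $X^{u-1}(p,j)<\alpha$ by continuity. Otherwise $X^{u-1}(p_*,j)=\alpha$, and the choice of $z$ gives
\[
X^{u-1}(p,j)=X^{u-1}(p_n,j)-\tau_n\le\alpha+d_n-\tau_n<\alpha .
\]
Hence $M^{u-1}(p)<\alpha<X^u(p,q_*)$, as claimed.

\medskip
By Steps 2 and 3, Lemma~\ref{lem:finish} applies to $(p,q_*)$. This completes the proof.
\end{proof}

We can now put the results together.

\begin{theorem}\label{thm:panorama}
Let $\nu\ge2$ and $\alpha\in(0,1)$. All rational $\nu$-player games, with random costs allowed, have a $\VaR_\alpha$-equilibrium if and only if $\nu=2$ and $\alpha$ is irrational.
\end{theorem}

\begin{proof}
Sufficiency is Theorem~\ref{thm:exist}. Necessity is Corollary~\ref{cor:rat} for $\nu=2$ and Theorem~\ref{thm:three} for $\nu=3$. For $\nu>3$, add players who affect no cost.
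\end{proof}

\section{Complexity of Equilibria}\label{sec:cx}

The confidence level is fixed in this section. The input lists the lotteries explicitly, with integer costs and rational probabilities.

\subsection{Rational Levels}

\begin{theorem}\label{thm:np}
Deciding whether a $\VaR_\alpha$-equilibrium exists is $\NP$-complete in each of the following cases:
\begin{itemize}
\item[$(i)$] bimatrix games with $\alpha=1-\frac1m$, for each $m\ge3$, even with at most $m+2$ cost values;
\item[$(ii)$] rational 2-player games with random costs, for each rational $\alpha\in(0,1)$.
\end{itemize}
\end{theorem}

\begin{proof}
\noindent\underline{Membership in $\NP$.}
Guess the targets $s$ and $t$ of the two players. Let $\mathcal P$ be the polytope of pairs $(p,\xi)$, with $p$ a mixed strategy and $0\le\xi\le1$, such that $X_2^{t-1}(p,j)+\xi\le\alpha$ for all $j$. Define $\mathcal Q$ likewise, with pairs $(q,\zeta)$ and the constraints $X_1^{s-1}(i,q)+\zeta\le\alpha$. We seek points of $\mathcal P$ and $\mathcal Q$ with
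\[
\xi>0,\qquad\zeta>0,\qquad X_1^s(p,q)\ge\alpha,\qquad X_2^t(p,q)\ge\alpha .
\]
Given a solution, fix $q$ and the values of $\xi$, $X_1^s$ and $X_2^t$. This imposes three linear equations on $\mathcal P$. A vertex of the resulting polytope lies in a face of $\mathcal P$ of dimension at most $3$. So we may take $(p,\xi)$ to be a convex combination of four vertices of $\mathcal P$. Then do the same for $(q,\zeta)$.

Guess these eight vertices, which have polynomial size. What remains is a system of constantly many polynomial inequalities, of degree at most $2$, in eight real unknowns. Such a system can be decided in polynomial time~\cite{R92}.

\medskip\noindent\underline{The reduction.}
Hardness in $(ii)$ follows from $(i)$ with $m=3$ and Lemma~\ref{lem:scale}. We prove $(i)$, using $\delta=\frac1m$ and the index convention of Section~\ref{sec:inex}.

Choose a constant $N\ge12m$ such that Lemma~\ref{lem:chain} remains true, for all its pairs $(s,t)$, when the lower bounds $\delta$ in {\sf(a)} and {\sf(b)} are relaxed to $\delta-\frac1N$. Such an $N$ exists and depends only on $m$: otherwise a limit point of solutions would contradict the lemma.

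Let $\Phi$ be a 3-CNF formula on $n$ variables. Add the clause $\{x,\neg x\}$ for each variable $x$. A \emph{token} is a pair $(\ell,c)$ of a literal $\ell$ and an index $c\in[N]$. Two tokens \emph{conflict} if their literals are complementary. Let $\mathcal F$ consist of the token sets $C\times\{c\}$, for all clauses $C$ and all $c\in[N]$.

Each strategy has a \emph{class} in $[m]$ and a \emph{price}. Each player has the following strategies:
\begin{itemize}
\item a \emph{test} $(i,F)$ of class $i$ and price $i$, for each $i\in[m]$ and $F\in\mathcal F$;
\item a \emph{plain} strategy of class $i$ and price $m+1$, for each $i\in[m]$;
\item all tokens, with price $m+1$; they have class $2$ for player 1 and class $m$ for player 2.
\end{itemize}
A player pays the price of her strategy, unless she is caught, in which case she pays $m+2$. Classes catch each other as in $\Hm_m$: class $i$ of player 1 is caught by class $i$ of player 2, and class $j$ of player 2 is caught by class $j+1$ of player 1. In addition, a test $(i,F)$ is caught by the opponent's tokens in $F$, and a token is caught by the opponent's tokens that conflict with it.

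For a profile $(p,q)$, let $p_i$ and $q_i$ now denote the total masses of class $i$. Let $\Lambda_1$ and $\Lambda_2$ be the total masses of the two players' tokens. Put
\[
h=\min_{F\in\mathcal F}p(F),\qquad g=\min_{F\in\mathcal F}q(F).
\]
Since $\mathcal F$ has $N$ pairwise disjoint members, $Nh\le\Lambda_1\le1$ and $Ng\le\Lambda_2\le1$. Define
\[
u_i=q_i+g\ \ (i\ne m),\quad u_m=q_m,\qquad\qquad v_i=p_i+h\ \ (i\ne2),\quad v_2=p_2 .
\]
Among the tests of class $i$ of player 1, the least probability of being caught is $u_i$. Among the tests of class $j$ of player 2, it is $v_{j+1}$. Some plain strategy of each player is caught with probability at most $\delta$. So the target $s$ of player 1 is the least $i$ with $u_i\le\delta$, or $m+1$ if there is none. The target $t$ of player 2 is the least $j$ with $v_{j+1}\le\delta$, or $m+1$ if there is none.

\medskip\noindent\underline{If $\Phi$ is satisfiable, there is an equilibrium.}
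Let $\varepsilon=\delta/(nN)$. Take class masses $p_2=q_m=\delta+\varepsilon$ and $p_1=q_2=\delta-\varepsilon$, with all others equal to $\delta$. Each player spreads the mass of her token class uniformly over the $nN$ tokens whose literals are true in a fixed satisfying assignment. In the other classes she uses plain strategies. Then $g,h>\varepsilon$, so all $u_i$ and $v_i$ exceed $\delta$, and $s=t=m+1$. No conflict occurs. The failure probabilities are $\sum_ip_iq_i=\delta-\varepsilon^2$ and $\sum_jq_jp_{j+1}=\delta-\varepsilon^2$. Both players are happy.

\medskip\noindent\underline{If $\Phi$ is unsatisfiable, there is no equilibrium.}
Suppose that both players fail with probability at most $\delta$. We distinguish four cases. Note that $u_i$ is at most the probability that player 2 uses class $i$ or a token, and that $v_i$ is at most the corresponding probability for player 1.

\medskip\noindent{\sf(1)} \underline{$s=t=m+1$:}
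All $q_i$ exceed $\delta-g$ and all $p_i$ exceed $\delta-h$. So $g,h>0$, and
\[
0\le\sum_i(p_i-\delta+h)(q_i-\delta+g)=\sum_ip_iq_i-\delta+mgh .
\]
Fix $c,c'\in[N]$. The sets $U=\{\ell:p(\ell,c)\ge h/3\}$ and $U'=\{\ell:q(\ell,c')\ge g/3\}$ both meet every clause. Suppose no literal of $U$ is complementary to a literal of $U'$. Then the added clauses force $U=U'$ to be a truth assignment, and this assignment satisfies $\Phi$. So there is a conflict for every pair $c,c'$, and conflicts have total probability at least $N^2gh/9$. They occur between the distinct classes $2$ and $m$. Hence player 1 fails with probability at least $\delta-mgh+N^2gh/9>\delta$, a contradiction.

\medskip\noindent{\sf(2)} \underline{Exactly one target is $m+1$:}
Suppose $s=m+1$ and $t\le m$. Against class $i$, player 2 fails whenever she uses a token or the class that $i$ catches. This has probability greater than $\delta$, since all $u_j$ exceed $\delta$. This holds for every $i$, a contradiction. The case $t=m+1$, $s\le m$ is symmetric.

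\medskip
From now on $s,t\le m$. If $t\le s-2$, then player 2 fails whenever she uses class $s-1$ or a token, which has probability at least $u_{s-1}>\delta$. If $t\ge s+1$, then player 1 similarly fails with probability at least $v_t>\delta$. So $t\in\{s-1,s\}$.

\medskip\noindent{\sf(3)} \underline{$s<m$:}
The class masses satisfy {\sf(c)} and {\sf(d)} of Lemma~\ref{lem:chain}. Since $g,h\le\frac1N$, they also satisfy the relaxed {\sf(a)} and {\sf(b)}. This contradicts the choice of $N$.

\medskip\noindent{\sf(4)} \underline{$s=m$:}
Now $u_1,\dots,u_{m-1}>\delta$ and $v_2,\dots,v_{m-1}>\delta$, while $\min\{v_1,v_m\}\le\delta$. So the least $v_i$ is $v_m$ or $v_1$, and it is smaller than $v_2$. Also $\sum_iu_i\ge1$ and $1\le\sum_iv_i\le2$.

Suppose that $v_m$ is least. Player 1 fails surely when she uses a strategy other than a test. So she fails with probability at least $\sum_ip_iu_i+\Lambda_1(1-u_2)$. From $q_j>\delta-g$ for $j<m$ we get $u_2\le2\delta+mg\le\frac34$. Using $p_i-p_m\ge v_i-v_m-h$ and $\sum_{i<m}(u_i-\delta)\le1$, we obtain
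\[
\sum_ip_iu_i-\delta\ \ge\ \sum_{i<m}(p_i-p_m)(u_i-\delta)\ \ge\ \sum_{i<m}(v_i-v_m)(u_i-\delta)-h\ >\ -h .
\]
So she fails with probability greater than $\delta-h+Nh/4\ge\delta$, a contradiction.

Suppose that $v_1$ is least, so that $v_1\le\delta$. Player 2 fails with probability at least $\sum_jq_jv_{j+1}+\Lambda_2(1-v_1)$. Using $q_j=u_j-g$ for $j<m$, we obtain
\[
\sum_jq_jv_{j+1}-\delta\ \ge\ \sum_{j<m}(q_j-\delta)(v_{j+1}-v_1)\ \ge\ \sum_{j<m}(u_j-\delta)(v_{j+1}-v_1)-2g\ >\ -2g .
\]
So she fails with probability greater than $\delta-2g+\frac23Ng\ge\delta$, a contradiction. This completes the proof.
\end{proof}

\subsection{Irrational Levels}

At an irrational level the decision problem is trivial, but the search problem is not. We use the theorem of Chen, Deng and Teng~\cite{CDT09} that it is $\PPAD$-hard to find a $\frac1n$-approximate Nash equilibrium of an $n\times n$ bimatrix game with payoffs in $[0,1]$.

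\begin{proposition}\label{prop:ppad}
For each irrational $\alpha\in(0,1)$, finding a $\VaR_\alpha$-equilibrium of a rational 2-player game with random costs is $\PPAD$-hard.
\end{proposition}

\begin{proof}
Fix a rational $\lambda$ with $0<\lambda<\min\{\alpha,1-\alpha\}$, and let $K=\lceil n/\lambda\rceil$. Replace each payoff $a$ of an $n\times n$ bimatrix game by the following lottery: cost $1$ with probability $\lambda a$, cost $K+2$ with probability $\lambda(1-a)$, and each of the costs $2,\dots,K+1$ with probability $(1-\lambda)/K$.

For $1\le t\le K+1$, the value $X_k^t$ is $\lambda$ times the expected payoff of player $k$, plus $(1-\lambda)(t-1)/K$. Every target lies in $\{2,\dots,K+1\}$. So $M_k^{t-1}<\alpha\le X_k^t$ implies that player $k$ can raise her expected payoff by less than $1/(\lambda K)\le\frac1n$.
\end{proof}

\section{Conclusion}\label{sec:concl}

For two players, Value-at-Risk preserves the existence of mixed equilibria at all but finitely many confidence levels in each game. In rational games the exceptional levels are rational, and the levels used in practice do occur among them. At those levels existence is $\NP$-complete to decide, although an arbitrarily small change of the level restores it. With three players and random costs, a small change of the levels need not help.

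Two questions about deterministic costs remain open. First, is there a bimatrix game without a $\VaR_\alpha$-equilibrium for \emph{every} rational $\alpha>\frac12$? The first level we cannot settle, in order of denominators, is $\alpha=\frac35$. A positive answer would show that all bimatrix games have an equilibrium exactly when $\alpha\le\frac12$ or $\alpha$ is irrational. Second, can a deterministic game with three or more players lack an equilibrium on an open set of levels? The proof of Theorem~\ref{thm:three} relies on random costs.

\end{document}
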